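# Optimal cost of nonlinear time-invariant LQG controllers with two or more states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best constant observer gain for a discounted-cost LQG problem is known, but the true optimum uses a gain that varies with time. This paper asks how much of the difference a nonlinear time-invariant controller can recover, and how many states it needs. We work in continuous time, with nondegenerate measurement noise, standard stabilizability and detectability assumptions, and smooth controllers without internal noise. For every order $d\ge2$, the infimum of the cost equals the value of a convex sensor scheduling problem in which at most $d$ combinations of the outputs are read at a time. With $p$ outputs, $\max(2,p)$ states therefore suffice to approach the true optimum, whatever the plant order. For a scalar plant with nonzero control and output gains and a non-stationary Kalman filter, the best first-order cost lies strictly between the true optimum and the constant-gain cost. Without discounting, for a minimal plant with positive definite process noise, the optimal cost rate at each order $d\ge2$ is given by a semidefinite program.

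**Keywords:** LQG, discounted cost, fixed-order control, nonlinear control, sensor scheduling.

## 1 Introduction

We study the plant
$$dx=(Ax+Bu)\,dt+dv,\qquad dy=Cx\,dt+dw,\qquad y(0)=0,\tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. Here $v$ and $w$ are Brownian motions with intensities $V\ge0$ and $I$, the initial state is $x_0\sim\mathcal N(\mu_0,P_0)$, and the three are independent. We write $\Sigma_0=P_0+\mu_0\mu_0^T$. A measurement intensity $W>0$ can be removed by scaling $y$, and a feedthrough term can be absorbed in the controller.

Performance is measured by
$$J(T)=\mathbb E\int_0^Te^{2\alpha t}\ell\,dt,\qquad \ell=x^TQx+u^TRu,\qquad J=\lim_{T\to\infty}J(T),$$
where $Q\ge0$, $R>0$ and, except in Section 6, $\alpha<0$. With $A_\alpha=A+\alpha I$, we assume throughout that $(A_\alpha,B)$ is stabilizable and that $(A_\alpha,C)$ and $(A_\alpha,Q)$ are detectable.

A *time-invariant controller of order $d$* is an Itô system
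$$dz=f(z)\,dt+g(z)\,dy,\qquad u=h(z),\qquad z(0)=z_0\in\mathbb R^d,\tag{2}$$
with smooth $f,g,h$, for which the closed loop does not explode. Let $J_d$ be the infimum of $J$ over these controllers, and $J^*$ the minimum over all causal controllers.

Bijl and Schön [1] found the best constant gains for an observer-based controller, which has the form (2) with $d=n$. Its cost $J_{\rm lin}$ generally exceeds $J^*$, because the Kalman gain changes as the initial uncertainty is resolved. Is that loss caused by time invariance, or by linearity?

Our contribution is a formula for $J_d$ for every $d\ge2$. It shows that for $n\ge2$ the loss is entirely due to linearity. We also show that for scalar plants both causes contribute, apart from degenerate cases.

## 2 Related work

Fixed-order LQG control has mostly been studied for linear controllers. Hyland and Bernstein [2] derived necessary conditions for that problem. It is nonconvex, and Zheng and Tang [3] recently showed that it can have spurious local minima at reduced order, though not at full order.

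The closest work on nonlinear controllers is that of Tottori and Kobayashi [4]. They fix the dimension of a time-varying memory and derive coupled Hamilton–Jacobi–Bellman and Fokker–Planck equations. To get explicit solutions in the memory-limited LQG case, they exclude gains $g$ that depend on $z$. We know of no earlier evaluation of $J_d$ below the order of an exact realization of the optimal controller.

Our answer is expressed through sensor scheduling, which goes back to Athans [5]. Le Ny, Feron and Dahleh [6] solved its steady-state version by a convex program and fast switching, and we reuse both ideas. Their filters have a clock and as many states as the plant.

Three further ideas are borrowed. Level crossings of a Brownian motion can be counted to measure time [7]. Periodic sampled output feedback gives deadbeat control [8,9]. Quantized data can be packed into one coordinate, as in results on the minimal width of neural networks [10].

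The new difficulty is that, when $d\le p$, all $d$ coordinates must integrate measurements nearly all the time. None is free to serve as a clock or a memory. Moreover, the plant may be unstable, so even rare failures of the controller must have a small expected cost.

## 3 Brief review of known results

Let $X$ be the stabilizing solution of $A_\alpha^TX+XA_\alpha+Q-XBR^{-1}B^TX=0$. Put $F=R^{-1}B^TX$, $G=F^TRF$ and $|u|_R^2=u^TRu$. The letter $c_1$ denotes constants that may change from line to line.

**Theorem 1.** *Let $\alpha\le0$. For every causal input with $J(T)<\infty$,*
$$J(T)=\operatorname{tr}(X\Sigma_0)-e^{2\alpha T}\mathbb E[x(T)^TXx(T)]+\int_0^Te^{2\alpha t}\big(\operatorname{tr}(XV)+\mathbb E|u+Fx|_R^2\big)dt,\tag{3}$$
$$\int_0^Te^{2\alpha t}\mathbb E|x|^2dt\le c_1\Big(1+J(T)+\int_0^Te^{2\alpha t}dt\Big).\tag{4}$$
*Hence, if $\alpha<0$ and $J<\infty$, then with $J_{\rm sf}=\operatorname{tr}\big(X(\Sigma_0-V/2\alpha)\big)$,*
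$$J=J_{\rm sf}+\mathbb E\int_0^\infty e^{2\alpha t}|u+Fx|_R^2\,dt.\tag{5}$$

**Proof.** Identity (3) is the usual completion of squares, and (4) follows from detectability by output injection. By (4), the terminal term of (3) vanishes along a sequence of times. ∎

The next result allows the sensor to depend on past observations.

**Theorem 2.** *Suppose that $d\tilde y=M(t)^{1/2}Cx\,dt+d\tilde w$ is observed, where $\tilde w$ is a standard Brownian motion independent of $(x_0,v)$, and where $u$ and $M\ge0$ are bounded causal functionals of $\tilde y$. Given the observations up to time $t$, the state $x(t)$ is Gaussian, with covariance determined by*
$$\dot P_M=AP_M+P_MA^T+V-P_MC^TMCP_M,\qquad P_M(0)=P_0.\tag{6}$$
*For deterministic $M$ and $\alpha<0$, the optimal causal input is $u=-F\hat x$, with $\hat x$ the Kalman estimate. Its cost is*
$$\Lambda(M)=J_{\rm sf}+\int_0^\infty e^{2\alpha t}\operatorname{tr}(GP_M(t))\,dt.$$

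**Proof.** See [11, Theorems 12.6 and 12.7] for the first statement. The second is the separation theorem. ∎

We call this closed loop the *Kalman loop of $M$*. In particular $J^*=\Lambda(I)$. The constant-gain controller is as follows.

**Theorem 3.** *Let $E_\alpha$ be the stabilizing solution, assumed to exist, of*
$$A_\alpha E_\alpha+E_\alpha A_\alpha^T+V-2\alpha P_0-E_\alpha C^TCE_\alpha=0.$$
*The observer with gain $K_\alpha=E_\alpha C^T$ and initial state $\mu_0$, combined with the feedback gain $F$, has cost $J_{\rm lin}=J_{\rm sf}+\operatorname{tr}(GE_\alpha)/(-2\alpha)$.*

**Proof.** See [1, Theorem 5]. ∎

## 4 Optimizing the discounted cost at a given order

Put $q=\min(d,p)$ and
$$\mathcal M_d=\{M=M^T\in\mathbb R^{p\times p}:\ 0\le M\le I,\ \operatorname{tr}M=q\}.$$
This is the convex hull of the orthogonal projections of rank $q$. Let $\Lambda_d$ be the infimum of $\Lambda(M)$ over measurable schedules $M:[0,\infty)\to\mathcal M_d$.

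**Theorem 4.** *Let $\alpha<0$.*

*(a) Every controller of order $d\ge1$ has $J\ge\Lambda_d$, even if $f,g,h$ also depend on time.*

*(b) For every $d\ge2$ we have $J_d=\Lambda_d$. In particular, $J_d=J^*$ whenever $d\ge\max(2,\operatorname{rank}C)$.*

The proof occupies Sections 4.1–4.5.

### 4.1 The lower bound

The matrix $g(z)$ has rank at most $q$. Choose, as a Borel function of this matrix, an orthogonal projection $M$ of rank $q$ whose range contains its rows. With an independent standard Brownian motion $w'$, define
$$d\tilde y=M\,dy+(I-M)\,dw'=MCx\,dt+d\tilde w.$$
By Lévy's characterization, $\tilde w$ is a standard Brownian motion independent of $(x_0,v)$. Since $g\,d\tilde y=g\,dy$, the processes $z$, $u$ and $M$ are causal functionals of $\tilde y$.

Theorem 2 therefore gives the conditional covariance $P_M(t)$. To meet its boundedness condition, switch the controller off when $|z|$ reaches $k$. Nothing changes on the event that this has not happened by time $t$. That event is determined by $\tilde y$, and its probability tends to one as $k\to\infty$. Hence
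$$\mathbb E|u+Fx|_R^2\ge\mathbb E\operatorname{tr}(GP_M(t)).\tag{7}$$
By (5), $J\ge\mathbb E\Lambda(M)\ge\Lambda_d$, which proves (a).

### 4.2 Continuity of the cost

Let $\mathbb W$ be the Wiener measure on paths $y$. A *rule* $(u,\tau)$ consists of a $\mathbb W$-a.s. finite stopping time $\tau$ and a causal functional $u$ of $y$ that vanishes after $\tau$ and satisfies
$$|u(t)|\le L\big(1+\sup_{t'\le t}|y(t')|\big).$$
For $\alpha\le0$ and a constant $c_0>0$, its closed-loop value is
$$\Gamma(u,\tau)=\mathbb E\Big[\int_0^\tau e^{2\alpha t}\ell\,dt+c_0e^{2\alpha\tau}(1+|x(\tau)|^2)\Big].$$

**Lemma 5.** *For each $L$ there is a $\lambda>0$ with the following property. Let the rules $(u_j,\tau_j)$ and $(u,\tau)$ have constant $L$. Suppose that $\tau_j\to\tau$, and $\int_0^t|u_j-u|^2\to0$ for each $t$, in $\mathbb W$-probability. Suppose also that $\sup_j\mathbb Ee^{\lambda\tau_j}<\infty$ in closed loop. Then $\Gamma(u_j,\tau_j)\to\Gamma(u,\tau)$ and $\mathbb E\tau_j\to\mathbb E\tau$. This remains true with deterministic initial states $x_{0,j}\to x_0$.*

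**Proof.** Take a reference measure under which $y$ is a Brownian motion independent of $(x_0,v)$. On $[0,t]$, the $j$-th closed loop has density
$$Z_j=\exp\Big(\int_0^t(Cx_j)^Tdy-\tfrac12\int_0^t|Cx_j|^2dt'\Big).$$
This has mean one, by the linear growth condition [12, Corollary 3.5.16] applied conditionally on $(x_0,v)$.

The states $x_j$ converge locally uniformly in probability. So $Z_j$ converges in probability, and hence in $L^1$ by Scheffé's lemma. As the $\tau_j$ are tight, the closed-loop laws of $\tau_j$ and of the random costs converge.

Gronwall's lemma gives an $a=a(L)$ such that, in closed loop,
$$1+|x_j(t)|+|y(t)|\le e^{at}\,\Xi,\qquad \Xi=c_1\Big(1+|x_0|+\sup_te^{-t}(|v(t)|+|w(t)|)\Big).\tag{8}$$
The random cost is thus at most $c_1e^{2a\tau_j}\Xi^2$. All moments of $\Xi$ are finite, so with $\lambda=8a$ the costs are bounded in $L^2$. ∎

### 4.3 Assembling controllers from blocks

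Idle states can always be added, so we assume $d=\max(q,2)$.

A *block* is a smooth controller with state space $\mathcal S\times\mathbb R^{d-2}$, where $\mathcal S$ is a surface with boundary. We call the second factor $r$. The boundary components of $\mathcal S$ are open intervals: one *entrance* and finitely many *exits*. Near them we require that $g=0$, $h=0$, and that $f$ is a vector field on $\mathcal S$ not involving $r$. It points inward at the entrance and outward at the exits.

Any exit can be glued to any open subinterval of any entrance by a diffeomorphism, with $r$ carried across unchanged. Flow-box coordinates make the result smooth. Several exits can feed one entrance through disjoint subintervals. Unused entrance points are deleted, and a short collar is attached at the initial point if necessary.

A finite connected network with all exits glued is then a controller on $\mathcal S\times\mathbb R^{d-2}$, with $\mathcal S$ a noncompact surface without boundary. The universal cover of such a surface is diffeomorphic to $\mathbb R^2$. Lifting $f,g,h$ to the cover gives a controller of the form (2) with the same input-output behavior. So it suffices to construct networks.

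We begin with a network that stabilizes the plant.

**Lemma 6.** *There is a $c_0$ such that the following holds for every $\rho\in(0,1]$.*

*(a) If $\alpha<0$, there is a network whose cost from the plant state $x$ is at most $c_0(1+|x|^2)$.*

*(b) If $(A,B,C)$ is minimal, there is a chain of blocks that is traversed in time $2n$ at a cost of at most $c_0(1+|x|^2)$. At its exit, $|r|\le\rho$ and the plant state is $\omega+e$. Here $|e|\le c_1\rho$, and $\omega\sim\mathcal N(0,P_1)$ is independent of the past, with $P_1$ and $c_1$ independent of $\rho$.*

*Both statements hold for every initial $r$ and every starting point in a fixed interval of the entrance.*

**Proof.** Fix a smooth $\varphi\ge0$ with integral one and compact support in $(\frac12,1)$. Block $i$ is the strip $[0,2]\times\mathbb R$, with coordinates $(s,\zeta)$ and dynamics
$$ds=dt,\qquad d\zeta=b_i(s)^Tdy,\qquad u=a_i(s)\zeta,\qquad dr=-\varphi(s)\rho^{-2}|r|^2r\,dt.$$
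The functions $b_i$ and $a_i$ are compactly supported in $(0,1)$ and $(1,2)$ respectively. Each strip is entered with $|\zeta|<\rho$, because we glue the whole preceding exit into that interval. It is left with $|r|\le\rho$.

Suppose the plant is minimal. Then $\int_0^1b_i^TCe^{As}ds$ can be any row vector and $\int_1^2e^{A(2-s)}Ba_i\,ds$ any column vector. Up to Gaussian noise and a term $O(\rho)$, strip $i$ can therefore map $x$ to
$$e^{2iA}(I-e_ie_i^T)e^{-2(i-1)A}x,$$
where $e_i$ is the $i$-th unit vector. The product of these $n$ maps is zero, which proves (b).

For (a), design the chain for the minimal part of the Kalman decomposition and close it into a ring. All other modes are stable after the shift by $\alpha$. The uncontrollable states have discounted energy at most $c_1(1+|x|^2)$. After the first $2n$ time units, the minimal part depends linearly on only the last $4n$ time units of those states and of the noise, up to a bounded term. The remaining states are driven by these through a stable system. The bound follows. ∎

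### 4.4 A block that measures with all its coordinates

Fix $\delta>0$, an input value $U$, and a $q\times p$ matrix $S$ with orthonormal rows. Put $\eta=Sy$ and $\eta'=(\eta_3,\dots,\eta_q)$. Components that do not exist are to be ignored.

**Lemma 7.** *There is a family of blocks with output $u=\gamma U$, where $0\le\gamma\le1$, that has the following properties.*

*(a) From every entrance point, every $r$ and every plant state, the closed loop reaches an exit after a time $\sigma$ with*
$$\mathbb Ee^{\lambda\sigma}\le e^{49\lambda\delta^2}\qquad\text{for }0\le\lambda\delta^2\le1/40.$$

*(b) Under $\mathbb W$, let the block be entered at time $0$, with $r(0)$ having a given law. Let $\sigma^*$ be the first time at which $|\eta_1|=\delta$. Along a suitable sequence of blocks, the following quantities tend to zero in probability, uniformly in the entrance point:*

- *the difference $\sigma-\sigma^*$, and the time during which $\gamma\ne1$;*
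- *the difference $r(\sigma)-r(0)-\eta'(\sigma^*)$;*
- *the error of an estimate of $(\eta_1(\sigma^*),\eta_2(\sigma^*),r(\sigma))$ that depends only on which exit is taken.*

**Proof.** *The first coordinate.* Choose a smooth odd function $\psi$ that is zero on $[0,\delta]$, positive and convex on $(\delta,\infty)$, and equal to $\xi\log^2\xi$ for large $\xi$. For a large constant $c$, consider
$$d\xi=c\psi(\xi)\,dt+\gamma\,d\eta_1.\tag{9}$$
Solutions explode in finite time. Near $\xi=\pm\infty$ we use the coordinate $s=-1/\log|\xi|<0$. In it, (9) reads $ds=c\,dt$ plus terms containing the factor $e^{1/s}$, which vanish to infinite order at $s=0$. We therefore continue (9) smoothly by $ds=c\,dt$ on $0\le s\le1$. Let $\mathbb T$ be the $\xi$-axis with such an interval attached at each end.

*The surface.* Take $8\kappa<\epsilon<\delta/4$, with $\kappa^3+1/c\le\delta^2$. We use two sheets with coordinates $(\xi,\zeta)$.

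- Sheet 1 is $\mathbb T\times(-\kappa^3,\infty)$, together with the entrance $\{|\xi|<\kappa/2,\ \zeta=-\kappa^3\}$.
- Sheet 2 is $\mathbb T\times\mathbb R$.

Cut both sheets along the slit $\{|\xi|\le\kappa,\ \zeta=0\}$ and delete its endpoints. Glue the lower lip of each sheet to the upper lip of the other. The exits are the four lines $s=1$, of which the two on sheet 2 will be cut at finitely many points. If $q=1$, we use only sheet 1, without a slit.

*The dynamics.* Let $\chi=0$ on sheet 1. On sheet 2, let $\chi\in[0,1]$ be smooth, zero on the disc of radius $\epsilon$ about the origin, and one outside the disc of radius $2\epsilon$.

The smooth cutoff $\gamma$ equals one except in two places. On sheet 1 it rises, as a function of $\zeta$, from zero near the entrance to one at $\zeta=-\kappa^3/2$. On both sheets it falls, as a function of $s$, from one at $s=\frac14$ to zero at $s=\frac12$.

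With $\varphi$ as in Lemma 6 and a bounded smooth function $\Theta$ to be chosen, complete (9) by
$$d\zeta=(1-\chi)\,dt+\gamma\chi\,d\eta_2+c\chi\varphi(s)\Theta(r)\,dt,\qquad dr=\gamma\,d\eta'.$$
The two sheets have identical coefficients near the slit, so the system is smooth.

The deleted points are almost surely avoided. Under $\mathbb W$, the motion near the slit endpoints is space-time Brownian motion, which does not hit points. On the exits of sheet 2, $\zeta$ has no atoms, since it receives an independent Gaussian increment while $0\le s\le\frac12$. On bounded time intervals, null sets of $\mathbb W$ are also null in closed loop.

*Proof of (a).* From time $\kappa^3$ until $\xi$ explodes, we have $\gamma=1$ and $u=U$. So $\eta_1$ is a Brownian motion $\beta$ plus the integral of a drift. The drift can be computed from the plant's response to the constant input $U$, which makes it independent of $\beta$.

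Consider a window of length $t_0=16\delta^2$. Condition on the past, on the drift, and on the Brownian bridge of $\beta$ over the window. Only the total increment of $\beta$ is still random.

Suppose that two values of this increment, at least $4\delta$ apart, both give solutions that survive the window. Convexity and oddness give $\psi(\xi+\Delta)-\psi(\xi)\ge2\psi(\Delta/2)$ for $\Delta\ge0$. The difference $\Delta$ of the two solutions therefore satisfies
$$\Delta(0)=0,\qquad\dot\Delta\ge2c\,\psi(\Delta/2)+4\delta/t_0.$$
Hence $\Delta(3t_0/4)\ge3\delta$. Since $\int_{3\delta}^\infty d\Delta/\psi(\Delta/2)<\infty$, it blows up before $t_0$ once $c$ exceeds a constant depending only on $\delta$. This is a contradiction.

The surviving increments thus lie in an interval of length $4\delta$, whose probability is at most $4\delta/\sqrt{2\pi t_0}<\frac12$. This holds whatever the size of the drift. Consequently $\sigma$ is stochastically dominated by $\delta^2+16\delta^2H$, where $\mathbb P(H>k)=2^{-k}$. For $0\le\theta\le0.4$ we have $\mathbb Ee^{\theta H}=e^\theta/(2-e^\theta)\le e^{3\theta}$, which gives (a).

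*Proof of (b).* We take $\epsilon$ small first, and then $\kappa$ small and $c$ large.

Until $|\xi|$ reaches $\delta$, the difference $\xi-\eta_1$ tends to zero uniformly in probability. A Brownian path that reaches $\pm\delta$ immediately spends an interval of time strictly beyond that level. For large $c$, the drift in (9) causes explosion within this interval. Hence $\sigma-\sigma^*\to0$, and the side of the exit gives the sign of $\eta_1(\sigma^*)$. The claims about $\gamma$ and $r(\sigma)-r(0)$ follow, and this settles the case $q=1$.

Now let $q\ge2$. During the first $\kappa^3$ time units, $\xi$ moves by $O(\kappa^{3/2})$ in probability. With probability tending to one, the state therefore passes through the slit onto sheet 2.

We claim that it stays there. Inside the $\epsilon$-disc, $\zeta$ increases at unit speed. A return to the slit must therefore follow a passage from the circle of radius $\epsilon$ to the circle of radius $\epsilon/2$, after which the state remains in the $\epsilon$-disc. From a point $(\xi,\zeta)$ of the smaller circle, such a return requires $\zeta<0$ and
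$$|\xi+\mathcal N(0,|\zeta|)|\le\kappa.$$
Either $|\zeta|\ge\epsilon/4$ or $|\xi|-\kappa\ge\epsilon/4$, so this has probability at most $c_1(\epsilon)\kappa$. The number of passages in a bounded time is tight uniformly in $\kappa$ and $c$, because the coefficients in the disc are bounded by one. The return probability thus vanishes as $\kappa\to0$.

Next we show that $\zeta$ tracks $\eta_2$. Outside the $2\epsilon$-disc of sheet 2, the difference $\zeta-\eta_2$ is constant until $s=\frac14$. For a small fixed $t_1>0$, this gives
$$|\zeta(t_1)|\le2\epsilon+2\sup_{t\le t_1}|\eta_2(t)|.$$
After $t_1$, the state is a planar Brownian motion until it meets the $2\epsilon$-disc or $|\xi|=\delta$. It starts at distance at least $|\xi(t_1)|$ from the origin, and $\xi(t_1)$ is close to $\eta_1(t_1)\ne0$. Planar Brownian motion does not hit points, so the probability of meeting the disc first vanishes as $\epsilon\to0$. Since $t_1$ is arbitrary, the value of $\zeta$ at $s=\frac12$ tends to $\eta_2(\sigma^*)$.

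Finally we record the data in the exit. Between $s=\frac12$ and $s=1$, the coordinate $r$ is constant and $\zeta$ increases by exactly $\Theta(r)$. Before fixing $\epsilon,\kappa,c$, choose $\bar\zeta$ so that $|\eta_2(\sigma^*)|<\bar\zeta$ with high probability. Also choose finitely many small disjoint closed cubes whose interiors contain $r(0)+\eta'(\sigma^*)$ with high probability. Set $\Theta=3\bar\zeta l$ on the $l$-th cube, and cut the relevant part of each exit line into short intervals. With high probability, the interval reached identifies both the cube and $\zeta$ to the desired accuracy. ∎

### 4.5 Following a schedule without a clock

For a schedule $M$ and a horizon $T$, let $\Gamma_M$ be the value of $\Gamma$ for the Kalman loop of $M$ with $\tau=T$.

**Proposition 8.** *Let $\alpha\le0$, $d\ge2$ and $T>0$, and let $M$ take values in $\mathcal M_d$. There is a sequence of finite trees of blocks with bounded outputs, each started at an entrance point with $r=0$. Their exit times $\tau$ satisfy $\Gamma\to\Gamma_M$ and $\mathbb E\tau\to T$.*

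*Each tree has a parameter $\delta$, which tends to zero along the sequence. For every plant state, entrance point and initial $r$,*
$$\mathbb Ee^{\lambda\tau}\le e^{49\lambda T}\qquad\text{for }0\le\lambda\delta^2\le1/40.\tag{10}$$

**Proof.** We approximate in three stages.

First, $\Gamma_M$ is determined by (6) and by $\hat\Sigma=\mathbb E[\hat x\hat x^T]$, which solves
$$\dot{\hat\Sigma}=(A-BF)\hat\Sigma+\hat\Sigma(A-BF)^T+P_MC^TMCP_M.$$
Both equations are affine in $M$, and their solutions are uniformly bounded on $[0,T]$. So $\Gamma_M$ is weak-* continuous in $M$. By fast switching, we may assume that $M=S^TS$ is a rank-$q$ projection, constant on the intervals of a uniform grid. The Kalman loop then needs only $S\,dy$, and it can be run on the true plant.

Second, its input has the form $u(t)=m(t)+\int_0^t\Phi(t,t')S(t')\,dy(t')$, with a piecewise smooth kernel. Replace the integral by Riemann sums on finer grids. Summation by parts gives a common constant $L$, so Lemma 5 applies. It applies again when we clip the input at a large level. We may thus assume that
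$$u=U_i(Y_0,\dots,Y_{i-1})\ \text{ on }[t_i,t_{i+1}),\qquad Y_i=S_i\big(y(t_{i+1})-y(t_i)\big),\tag{11}$$
where $t_i=iT/N_0$ and the $U_i$ are bounded and continuous.

Third, we count crossings instead of measuring time. Let $N=\nu N_0$ and $\delta^2=T/N$. Put $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which the first component of $S_{\lfloor k/\nu\rfloor}(y-y(\tau_k))$ reaches $\pm\delta$. Under $\mathbb W$, the durations are independent, with mean $\delta^2$ and variance $\frac23\delta^4$. So $\tau_{i\nu}\to t_i$ as $\nu\to\infty$. If $t_i$ is replaced by $\tau_{i\nu}$ in (11), the resulting rule converges to (11) in $\mathbb W$-probability.

We realize this rule by a tree with $N$ levels. Level $k$ consists of blocks from Lemma 7 with $S=S_{\lfloor k/\nu\rfloor}$. Every exit leads to its own block on the next level. The path from the root to a block then supplies estimates of all earlier increments, with those of $\eta'$ obtained by differencing the estimates of $r$. Summing them in groups of $\nu$ and applying $U_{\lfloor k/\nu\rfloor}$ defines that block's constant $U$.

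Choose the blocks level by level. The first passage time is almost surely continuous in its starting time, since Brownian motion crosses a level as soon as it reaches it. By Lemma 7(b) and induction on $k$, the tree's exit times and estimates can be made arbitrarily close to the ideal ones in $\mathbb W$-probability. A diagonal sequence of trees therefore converges to (11), with uniformly bounded outputs.

Lemma 7(a), applied $N$ times, gives (10). Lemma 5 completes the proof. ∎

We can now prove Theorem 4(b). Take $c_0$ from Lemma 6, a schedule with $\Lambda(M)<\infty$, and $\theta>0$. By (4), applied to the Kalman loop, there is a $T$ with $\Gamma_M<\Lambda(M)+\theta$. Proposition 8 gives a tree with $\Gamma<\Lambda(M)+2\theta$. Glue all its final exits to the ring of Lemma 6(a). By the strong Markov property, the resulting controller has $J\le\Gamma$. Hence $J_d\le\Lambda_d$.

If $d\ge\operatorname{rank}C$, a projection of rank $q$ whose range contains that of $C$ satisfies $C^TMC=C^TC$. Then $\Lambda_d=J^*$. ∎

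### 4.6 Consequences

The problem defining $\Lambda_d$ is convex. Indeed, the variational formula for a Gaussian posterior gives
$$a^TP_M(t)a=\sup_{b_0,\,b(\cdot)}\Big\{2a^T\xi(t)-|b_0|^2-\int_0^t\big(|b|^2+\xi^TC^TMC\xi\big)dt'\Big\},$$
where $\dot\xi=A\xi+V^{1/2}b$ and $\xi(0)=P_0^{1/2}b_0$. This is a supremum of affine functions of $M$.

Theorem 4 says that, from order two upward, the order limits only how many measurement channels can be read at once. Giving the controller a clock does not lower the infimum.

The improvement over constant gains can be arbitrarily large. Take $A=aI$ with $a>-\alpha$, $B=C=Q=R=I$, $V=0$, $\mu_0=0$ and $P_0=\rho I$. Then $E_\alpha\ge2(a+\alpha)I$, so $J_{\rm lin}$ stays away from zero as $\rho\to0$. The schedule $M=(q/n)I$ gives $P_M=\pi I$, with $\dot\pi=2a\pi-(q/n)\pi^2$ and $\pi(0)=\rho$. This tends to zero boundedly. Hence $J_2/J_{\rm lin}\to0$ for every plant order $n$.

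## 5 Optimizing the discounted cost with one state

Theorem 4 gives $J_n=J^*$ for $n\ge2$. The next result shows that the restriction $d\ge2$ is necessary.

**Theorem 9.** *Let $x$, $u$ and $y$ be scalar, and let $\alpha<0$. If $FC\ne0$ and $2AP_0+V\ne C^2P_0^2$, then*
$$\Lambda_1=J^*<J_1<J_{\rm lin}.$$

In the excluded cases the optimal controller is itself time-invariant, so $J_1=J^*$.

**Proof.** *A nonlinear controller beats the constant gain.* The hypotheses give $V-2\alpha P_0>0$, so $K=K_\alpha\ne0$. For bounded smooth $\phi$, take
$$dz=(Az+Bu)\,dt+K(dy-Cz\,dt),\qquad z(0)=\mu_0,\qquad u=-Fz+\theta\phi(z).$$
The error $e=x-z$ does not depend on $\theta$. By (5) and dominated convergence,
$$J=J_{\rm lin}+2\theta RF\,\mathcal I(\phi)+o(\theta),\qquad \mathcal I(\phi)=\int_0^\infty e^{2\alpha t}\,\mathbb E[e\,\phi(z)]\,dt,$$
where $\mathcal I$ is evaluated at $\theta=0$. It suffices to find a $\phi$ with $\mathcal I(\phi)\ne0$.

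At $\theta=0$ the pair $(z,e)$ is Gaussian, with mean $(m,0)$ and covariances $\sigma_{zz},\sigma_{ze},\sigma_{ee}$. Therefore
$$\mathcal I(e^{i\omega\cdot})=i\omega\int_0^\infty e^{2\alpha t}\sigma_{ze}\,e^{i\omega m-\omega^2\sigma_{zz}/2}\,dt.\tag{12}$$
The covariances satisfy
$$\dot\sigma_{ze}=(2A-BF-KC)\sigma_{ze}+K(C\sigma_{ee}-K),\qquad \dot\sigma_{ee}=2(A-KC)\sigma_{ee}+V+K^2.$$
If $\sigma_{ze}\equiv0$, then $\sigma_{ee}\equiv K/C=P_0$ and hence $2AP_0+V=C^2P_0^2$, which is excluded. By analyticity, $\sigma_{ze}(t)\sim bt^k$ as $t\to0$, for some $k\ge1$ and $b\ne0$.

Also $\sigma_{zz}(t)\sim K^2t$. The part of $\sigma_{zz}$ due to $w$ is nondecreasing, so $\sigma_{zz}(t)\ge\min(t,1)/c_1$. Substituting $t=t'/\omega^2$, the integral in (12) becomes
$$\omega^{-2k-2}e^{i\omega\mu_0}\Big(b\int_0^\infty t'^ke^{-K^2t'/2}dt'+o(1)\Big)\qquad(\omega\to\infty).$$
This is nonzero for large $\omega$. One of $\cos\omega z$ and $\sin\omega z$ is the required $\phi$.

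*No first-order controller approaches the optimum.* Suppose that first-order controllers $(f_j,g_j,h_j,z_{0,j})$ have $J\to J^*$. The Kalman gain $K(t)=CP_I(t)$ is strictly monotone, because it comes from a scalar autonomous equation started away from equilibrium. Define a functional $\bar x$ of $y$ by
$$d\bar x=(A-BF-K(t)C)\bar x\,dt+K(t)\,dy,\qquad\bar x(0)=\mu_0.\tag{13}$$
The optimal input is $-F\bar x$.

Let $\hat x$ be the conditional mean of $x$ in the $j$-th loop. By (5), $\mathbb E\int_0^2(u+F\hat x)^2dt\to0$. The difference $\hat x-\bar x$ solves a linear ordinary differential equation driven by $B(u+F\hat x)$, so it also tends to zero in mean square.

In innovations form, $y$ has drift $C\hat x$ in the $j$-th loop and $C\bar x$ in the optimal loop. The relative entropy between its two laws on $[0,2]$ is at most $\frac12C^2\,\mathbb E\int_0^2(\hat x-\bar x)^2dt$, which tends to zero. The optimal law is equivalent to $\mathbb W$. By Pinsker's inequality,
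$$\int_0^2\big(h_j(z_j)+F\bar x\big)^2dt\to0\quad\text{in }\mathbb W\text{-probability},\tag{14}$$
and the $\mathbb W$-probability of explosion before time $2$ tends to zero.

Take independent Brownian paths $y^1,y^2,y^3$. Let $z_j^1,z_j^2$ and $\bar x^1,\bar x^2$ be the responses to the first two. Let $\Omega_j$ be the event that $z_j^2$ visits the point $z_j^1(1)$ by time $1$. Let $\sigma_j$ be the time of the first visit, capped at $1$.

The two endpoints $z_j^1(1)$ and $z_j^2(1)$ lie on the same side of $z_{0,j}$ with probability at least $\frac12-o(1)$. Symmetry and continuity of paths then give $\mathbb P(\Omega_j)\ge\frac14-o(1)$.

Append $y^3$ to $y^1$ at time $1$, and to $y^2$ at time $\sigma_j$. Both spliced paths are Brownian. On $\Omega_j$ the two copies of the controller continue from the same state with the same input. By time invariance, they produce the same output.

Let $\mathcal X(s,a)\in C[0,1]$ be the continuation of (13) from the value $a$ at time $s$, driven by $y^3$. Applying (14) to both spliced paths gives
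$$\mathbf 1_{\Omega_j}\big\|\mathcal X(\sigma_j,\bar x^2(\sigma_j))-\mathcal X(1,\bar x^1(1))\big\|_{L^2}\to0\quad\text{in probability}.$$
Pass to a subsequence along which this holds almost surely. With probability at least $\frac14$, infinitely many $\Omega_j$ occur. Integration by parts shows that $\mathcal X$ is continuous in $(s,a)$. So, with probability at least $\frac14$, some limit point $s\in[0,1]$ of the $\sigma_j$ satisfies
$$\mathcal X(s,\bar x^2(s))=\mathcal X(1,\bar x^1(1)).$$

Now $\mathcal X(s,a)(t)$ is $K(s+t)y^3(t)$ plus a $C^1$ function. Since $K$ is strictly monotone and $y^3$ is not differentiable, we must have $s=1$. Then $\bar x^2(1)=\bar x^1(1)$. These are independent nondegenerate Gaussian variables, so this event has probability zero, a contradiction. ∎

## 6 Optimizing the non-discounted cost

Now let $\alpha=0$, and let $\bar J_d$ be the infimum of $\limsup_TJ(T)/T$ over the controllers (2). This is the classical fixed-order problem without the restriction to linear controllers.

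**Theorem 10.** *Let $(A,B,C)$ be minimal, $(A,Q)$ detectable and $V>0$. For every $d\ge2$,*
$$\bar J_d=\operatorname{tr}(XV)+\inf\big\{\operatorname{tr}(GY^{-1}):\ Y>0,\ M\in\mathcal M_d,\ A^TY+YA+YVY\le C^TMC\big\}.\tag{15}$$

Schur complements turn (15) into a semidefinite program, of the same type as the one in [6].

**Proof.** *Lower bound.* We follow the averaging argument of [6]. If the cost rate is finite, (4) gives times $T_j\to\infty$ at which $\mathbb E|x|^2$ is bounded. By (3) and (7),
$$\frac{J(T_j)}{T_j}\ge\operatorname{tr}(XV)+\frac1{T_j}\mathbb E\int_1^{T_j}\operatorname{tr}(GP_M)\,dt-o(1).$$
The matrix $Y=P_M^{-1}$ satisfies $\dot Y=C^TMC-A^TY-YA-YVY$. It is uniformly bounded for $t\ge1$, because $P_M\ge P_I$ and $V>0$.

Let $(\bar Y_j,\bar M_j)$ be the expected averages of $(Y,M)$ over $[1,T_j]$. By Jensen's inequality, they satisfy the constraint in (15) up to $O(1/T_j)$. For the same reason, $\operatorname{tr}(G\bar Y_j^{-1})$ is at most the expected average of $\operatorname{tr}(GP_M)$.

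A strictly feasible point is given by $M_0=(q/p)I$ and the inverse $Y_0$ of the stationary Kalman covariance for $M_0$ and noise intensity $2V$. Mixing it in with a weight tending to zero makes $(\bar Y_j,\bar M_j)$ feasible. This raises $\operatorname{tr}(G\bar Y_j^{-1})$ by a factor of at most $1+o(1)$, which proves the lower bound.

*Upper bound.* Fix a feasible $(Y,M)$ and a number $\bar\ell>\operatorname{tr}(XV)+\operatorname{tr}(GY^{-1})$. For the sensor $M^{1/2}C$, the observer with gain $Y^{-1}C^TM^{1/2}$ is stable, with stationary error covariance at most $Y^{-1}$. So the Kalman loop of $M$ has bounded second moments and a cost rate below $\bar\ell$.

Take $c_0$ and $P_1$ from Lemma 6(b), and consider the initial law $\mathcal N(0,P_1)$. For large $T$ we have $\Gamma_M<\bar\ell T$. Proposition 8 then gives a tree with $\Gamma-\bar\ell\,\mathbb E\tau<0$ and with $\delta$ as small as we wish.

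Let $\mathcal C(x,z)$ be this difference when the plant starts at $x$ and the tree at the entrance state $z$. By (8) and (10), $|\mathcal C|\le c_1(1+|x|^2)$. The function $\mathcal C$ is continuous by Lemma 5, since the controller's trajectory depends continuously in probability on $z$ and crosses the exits transversally.

Glue the exit of the chain of Lemma 6(b) to within $\rho$ of the tree's starting point. Glue all final exits of the tree back to the entrance of the chain. For small $\rho$, dominated convergence shows that $\mathcal C$ has negative conditional mean at the start of the tree, whatever the state at the start of the chain.

Let $T_k$ be the successive starting times of the chain. Adding the bound for the chain, we find that
$$\int_0^{T_k}(\ell-\bar\ell)\,dt+c_0|x(T_k)|^2$$
is a supermartingale in $k$. Stop it at the first $T_k\ge t$. This takes at most $t/2n+1$ cycles. Their lengths have uniformly bounded second moments by (10), so the expected overshoot is $O(\sqrt t)$. Hence $J(t)\le\bar\ell t+O(\sqrt t)$. ∎

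In particular, under these assumptions, the classical LQG cost rate of a single-output plant of any order is the infimum over second-order time-invariant controllers.

## 7 Conclusions and recommendations

For smooth continuous-time controllers with at least two states, the optimal LQG cost at a given order is the value of a sensor scheduling problem. The loss of the constant-gain controller is due to its linearity when $n\ge2$. For the scalar plants of Theorem 9, it is also due to time invariance.

Our controllers establish limits of performance and are not practical designs. Their state has no internal noise, and we place no bounds on the derivatives of their coefficients. The results show that any stronger lower bound must use such additional restrictions.

We have not determined the value of $J_1$, or when the infima are attained. It would also be useful to know how fast the derivatives must grow as the cost approaches $\Lambda_d$.
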